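# On the Exact Tradeoff Between Size and Precision of Nondeterministic Machines Synthesized from Samples

Claude

*Autonomous unpublished manuscript*

*Abstract*—A machine with few states can accept a large sample only by accepting other strings as well. We determine how many, in the worst case, for nondeterministic machines over a fixed alphabet of $p\ge2$ letters. Let the sample have total length $N$ and consist of strings of length $\ell$, where $\ell/\log N\to\infty$, and allow $N^\beta$ states for a fixed $0<\beta<1$. A polynomial-time procedure holds the number of accepted strings of length $(1+o(1))\ell$ to $p^{(R+o(1))\ell}$, where $R=\min\{1,(1-\beta)/\beta\}$. For almost all samples no machine does better. When $\ell$ is proportional to the logarithm of the number of sample strings, we also find the exact exponent, which is piecewise linear.

*Index Terms*—Entropy, finite-state machines, inference, nondeterminism, state complexity, synthesis.

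## I. Introduction

Biermann and Feldman [1] synthesize a nondeterministic machine from a finite sample by merging strings whose continuations of length at most $k$ agree. Their machine always covers the sample, and raising $k$ buys precision with additional states. This leaves a basic question: how much precision can a given number of states buy, by any method? In this note we answer the question for acceptors, in the worst case and for almost all samples. Precision is measured by counting the strings accepted.

Let $N$ be the total length of a sample of long strings, and allow $N^\beta$ states. For $\beta\le1/2$, every machine that accepts a typical sample accepts strings at the full exponential rate. For $1/2<\beta<1$, the best rate is exactly the fraction $(1-\beta)/\beta$ of the full rate. The intermediate rates are due entirely to nondeterminism, since deterministic machines remain at the full rate for every $\beta<1$. They are also missed by the method of [1], which on typical samples accepts either everything or needs nearly one state per sample string.

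The closest earlier results concern exact realization. Every set of strings of length $\ell$ has a nondeterministic acceptor with $O(p^{\ell/2})$ states, and almost all sets need that many; see Shallit and Breitbart [9], Gruber and Holzer [5], and, for related shattering bounds, [7]. Our machine can be viewed as a repeated use of that construction along the string. Kjos-Hanssen [6] studied the tradeoff for a single string, giving upper bounds with the number of states measured on the scale of the string's length. The minimization of a given deterministic machine with errors [4] and the hardness of finding a smallest consistent machine [2] are different problems. We know of no earlier determination of the tradeoff considered here.

The main difficulty is the lower bound. The usual argument counts machines, and it fails above $\sqrt N$ states, where machines outnumber samples. Counting accepting paths also fails, because many paths may spell one string. We use a dichotomy instead. Where the sample's paths use few distinct transitions, the machine has too short a description to exclude much. Where they use many, so many paths can be spliced together that little information crosses that position.

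Section II defines a machine $A_P^{(k)}$ and bounds the number of strings it accepts. Section III proves the matching lower bounds and states the tradeoff in Theorems 3 and 4. Section IV gives consequences and comparisons.

## II. The Machine $A_P^{(k)}$

Fix an alphabet $X$ with $p\ge2$ letters. All logarithms and entropies are to base $p$, and $y_+=\max\{y,0\}$. A *machine* is a nondeterministic acceptor with one initial state and no moves on the empty string. We write $a_t(A)$ for the number of strings of length $t$ accepted by $A$.

Let $P$ be a finite set of nonempty strings of total length at most $N$. Choose an integer $k\ge2$ with $p^k\le N$, and put

$$D=N/p^k,\qquad B=k^2p^{k+1}.$$

Call a string *rare* if it has at most $D$ occurrences as a substring of members of $P$.

Parse each member of $P$ from left to right into *blocks*. The next block is the shortest prefix $w$ of the unread part such that either

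1) $|w|\ge k$ and $w$ is rare, or
2) $|w|=k^2$.

If there is no such prefix, the whole unread part is the last block. This is a variable-length dictionary in the manner of Tunstall [10]. Call $w'$ a *successor* of $w$ if it immediately follows $w$ in some parse.

The machine $A_P^{(k)}$ has an initial state and a state $(w,i)$ for every block $w$ and $1\le i\le|w|$. Its transitions are as follows.

- On letter $i+1$ of $w$, it moves from $(w,i)$ to $(w,i+1)$.
- On the first letter of a successor $w'$ of $w$, it may move from $(w,|w|)$ to $(w',1)$.
- On the first letter of a block $w$ that begins a parse, it may move from the initial state to $(w,1)$.

The state $(w,|w|)$ is accepting if $w$ ends a parse. Thus the machine guesses a tail of the input, checks it while remembering it, and uses it to restrict the next guess.

*Theorem 1:* There are at most $B$ distinct blocks. The machine $A_P^{(k)}$ accepts every member of $P$, has at most $1+k^2B$ states, and can be constructed in time polynomial in $N$.

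*Proof:* There are at most $p^k$ blocks of each length $j\le k$. If a block has length $j>k$, its prefix of length $j-1$ is not rare. At most $N/D=p^k$ strings of that length are not rare, so there are at most $p^{k+1}$ blocks of length $j$. Every block has length at most $k^2$, which gives both counts. Each parse is an accepting path. The construction requires only counting substrings and scanning $P$. ∎

*Theorem 2:* Let $A=A_P^{(k)}$ and $\theta=\max\{D^{1/k},B^{1/k^2}\}$. For every $t$,

$$a_t(A)\le B\theta^t. \tag{1}$$

If $k\le\ell\le k^2$ and $\ell=nk+r$ with $0\le r<k$, then

$$a_\ell(A)\le B\,D^{n-1}\min\{p^r,D\}. \tag{2}$$

*Proof:* A block $w$ that has a successor has length at least $k$. Either it is rare and has at most $D$ successors, or it has length $k^2$ and at most $B$ successors. In both cases it has at most $\theta^{|w|}$ successors.

Choose a first block, and then successive successors, uniformly at random. Each permitted block sequence of total length $t$ is an initial part of the outcome with probability at least $B^{-1}\theta^{-t}$. These events are disjoint, which proves (1).

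For (2), consider a permitted block sequence of total length $\ell$. Every block except the last is shorter than $k^2$ and hence rare. There are at most $B$ choices for the first block and $D$ for each of the next $n-1$. If the sequence has not ended by then, at most $r<k$ letters remain. They must form one block, for which there are at most $\min\{p^r,D\}$ choices. ∎

## III. The Exact Tradeoff

For $1/2\le\beta\le1$ and $\lambda\ge\beta$, write $\lambda=n\beta+r$ with $n$ an integer and $0\le r<\beta$, and define

$$e(\beta,\lambda)=\beta+(n-1)(1-\beta)+\min\{r,1-\beta\}. \tag{3}$$

This is the exponent that appears in (2). It is continuous, because $\min\{\beta,1-\beta\}=1-\beta$. Also $e(1/2,\lambda)=\lambda$, and we put $e(\beta,\lambda)=\lambda$ for $\beta<1/2$.

We first study $K$ random strings of logarithmic length. Fix a constant $C$, let $K$ be large, and put

$$\mu=\log K,\qquad \tau=p^{\sqrt\mu}.$$

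Thus $\tau=K^{o(1)}$, but $\tau$ grows faster than every power of $\mu$. Let $k$ and $L$ be integers with

$$\mu/2\le k\le\mu,\qquad k\le L\le C\mu.$$

Let $w_1,\dots,w_K$ be independent uniform members of $X^L$. We write $w_j[s,u]$ for letters $s+1$ through $u$ of $w_j$. States will be named by the integers $1,\dots,p^k$.

Put $\Delta=2k-\mu\ge0$. For $h=nk+r\ge k$ with $0\le r<k$, define

$$G(h)=h-\mu\,e(k/\mu,h/\mu)=(n-1)\Delta+(r+k-\mu)_+ .$$

*Lemma 1:* $G$ is nonnegative and nondecreasing. It satisfies $G(h)=(h-\mu)_+$ for $k\le h\le2k$. For $h,h'\ge k$,

$$G(h+k)=G(h)+\Delta,\qquad G(h)+G(h')+\Delta\le G(h+h').$$

*Proof:* The function $\varphi(r)=(r+k-\mu)_+$ is convex and nondecreasing on $[0,k]$, with $\varphi(0)=0$ and $\varphi(k)=\Delta$. All assertions but the last follow at once. For the last, let $r,r'$ be the two remainders. If $r+r'<k$, it reads $\varphi(r)+\varphi(r')\le\varphi(r+r')$. Otherwise it reads $\varphi(r)+\varphi(r')\le\varphi(k)+\varphi(r+r'-k)$. Both follow from convexity. ∎

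We next define a small family of distributions that does not depend on the $w_j$. Let $0\le s<u\le L$ and $h=u-s>2k$. A *plan* for $[s,u]$ consists of the following lists, each with at most $K/\tau$ entries:

1) a list of *heads* $(v,z)$, where $v\in X^k$ and $z$ is a state, each with a multiplicity in $\{1,\dots,K\}$;
2) for each $t$ with $s+k\le t<u-k$, a list of triples $(z,a,z')$, where $z,z'$ are states and $a\in X$;
3) a list of *tails* $(z,v)$, where $v\in X^k$, again with multiplicities.

A *chain* takes one entry from each list so that adjacent states agree. It spells a string of length $h$. A distribution on chains is *admissible* if the distributions of its head and of its tail are proportional to the multiplicities. We consider only plans that have an admissible distribution.

The distributions of the spelled string that arise in this way form a compact convex set. Let $\sigma$ be its unique member of greatest entropy. It is determined by the plan. Every member $\sigma_0$ of the set satisfies

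$$\sum_v\sigma_0(v)\log\frac1{\sigma(v)}\le H(\sigma). \tag{4}$$

Indeed, the left side minus the right side is the right derivative of $H((1-\eta)\sigma+\eta\sigma_0)$ at $\eta=0$, which cannot be positive. This is a standard property of maximum entropy [3]. Its use below resembles that of a dense model in [8].

*Lemma 2:* For large $K$, with probability at least $1-K^{-2}$, the strings $w_j$ have both of the following properties.

*Property 1:* For every interval $[s,u]$ of length $h$ and every $v\in X^h$, at most $\mu^2\max\{1,Kp^{-h}\}$ indices $j$ have $w_j[s,u]=v$.

*Property 2:* For every plan for an interval $[s,u]$ of length $h$, at most $K/\sqrt\tau$ indices $j$ have $\sigma(w_j[s,u])>\tau p^{-h}$.

*Proof:* A binomial variable with mean $y$ is at least $x$ with probability at most $(3y/x)^x$. So Property 1 fails for a given interval and string with probability at most $2^{-\mu^2}$. There are $p^{O(\mu)}$ such choices.

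For a given plan, at most $p^h/\tau$ strings $v$ have $\sigma(v)>\tau p^{-h}$. The count in Property 2 is therefore binomial with mean at most $K/\tau$. It exceeds $K/\sqrt\tau$ with probability at most $2^{-K/\sqrt\tau}$. A plan has $O(\mu)$ lists, and an entry has $K^{O(1)}$ possible values. Hence there are $p^{O(\mu^2K/\tau)}$ plans. Since $\mu^2=o(\sqrt\tau)$, a union bound finishes the proof. ∎

The next lemma is the main step. Its splicing of conditionally independent pieces is a familiar device in information theory; see, for example, [11].

*Lemma 3:* Suppose that Properties 1 and 2 hold. Take any machine with at most $p^k$ states, and for each $j$ any path that spells $w_j$. Let $z_j(t)$ be the state of this path after $t$ letters. Then there is a random path of length $L$ in the machine such that:

1) its first state is distributed as $z_j(0)$ and its last state as $z_j(L)$, for uniform $j$;
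2) the string it spells has entropy at least $\mu\,e(k/\mu,L/\mu)-O(\sqrt\mu)$.

The implied constant depends only on $p$ and $C$.

*Proof:* Let $J$ be a nonempty set of indices. An *imitation* of $J$ on $[s,u]$ is a random path of length $u-s$ whose first state is distributed as $z_j(s)$ and whose last state is distributed as $z_j(u)$, for $j$ uniform in $J$. Only these two separate distributions are prescribed. The given paths provide one imitation. Define

$$\delta_J(s,u)=\min\,\bigl(u-s-H(W)\bigr),$$

where $W$ is the spelled string and the minimum is over imitations.

We prove the following claim by induction on $n\ge2$. For every constant $c$, if $k\le h=u-s\le nk$ and $|J|\ge KL^{-c}$, then

$$\delta_J(s,u)\le G(h)+O(\sqrt\mu), \tag{5}$$

where the constant may also depend on $n$ and $c$. The lemma is the case of all indices and the interval $[0,L]$, for which $n\le 2C+2$ suffices.

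For $h\le2k$, use the given paths. By Property 1,

$$H(W)\ge\log|J|-2\log\mu-(\mu-h)_+=\min\{h,\mu\}-O(\log\mu).$$

Since $G(h)=(h-\mu)_+$, this proves (5).

Now let $h>2k$. The *pieces* of path $j$ are

- its head $(w_j[s,s+k],\,z_j(s+k))$;
- its transitions from position $t$ to $t+1$, for $s+k\le t<u-k$;
- its tail $(z_j(u-k),\,w_j[u-k,u])$.

A piece is *common* if more than $\tau$ indices of $J$ have that same piece in that place. Otherwise it is *scarce*. Partition $J$ according to the place of the first scarce piece, with one further class for paths whose pieces are all common. There are at most $L$ classes.

A mixture of imitations of the classes, weighted by their sizes, is an imitation of $J$. Entropy is concave, so

$$\delta_J(s,u)\le\sum_{J'}\frac{|J'|}{|J|}\,\delta_{J'}(s,u).$$

Classes with $|J'|<|J|/L^2$ have total weight at most $1/L$, and so contribute at most 1. It suffices to prove (5) for a class with $|J'|\ge KL^{-c-2}$. The induction hypothesis is available for such a class. If the class is defined by a scarce piece, then for $j$ uniform in $J'$ that piece has entropy at least

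$$\log(|J'|/\tau)=\mu-O(\sqrt\mu). \tag{6}$$

*Case 1: The head is scarce.* Follow the path of a uniform $j\in J'$ on $[s,s+k]$. Let it spell $W_1$ and end in $Z$. Continue with a best imitation of $J'$ on $[s+k,u]$, conditioned on starting in $Z$ and otherwise independent. Let it spell $W_2$. The two distributions of $Z$ agree, so the distribution of the second part is unchanged and the result is an imitation.

The strings $W_1,W_2$ are independent given $Z$, and $H(Z)\le k$. By (6),

$$H(W_1W_2)\ge H(W_2)+H(W_1\mid Z)\ge H(W_2)+\mu-k-O(\sqrt\mu).$$

Induction and Lemma 1 give

$$\delta_{J'}(s,u)\le G(h-k)+\Delta+O(\sqrt\mu)=G(h)+O(\sqrt\mu).$$

*Case 2: The tail is scarce.* Apply the argument of Case 1 from right to left.

*Case 3: The transition from $t$ to $t+1$ is scarce.* Draw this transition $(Z,a,Z')$ from a uniform $j\in J'$. Independently attach a best imitation on $[s,t]$ conditioned on ending in $Z$, and a best imitation on $[t+1,u]$ conditioned on starting in $Z'$. Let them spell $W_1$ and $W_2$. Each keeps its distribution, so the result is an imitation.

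The variables $W_1,Z,Z',W_2$ form a Markov chain. By (6), $H(Z,Z')\ge\mu-O(\sqrt\mu)$, since the letter $a$ has entropy at most 1. Hence

$$I(W_1;W_2)\le I(Z;Z')=H(Z)+H(Z')-H(Z,Z')\le\Delta+O(\sqrt\mu).$$

Also $H(W_1aW_2)\ge H(W_1)+H(W_2)-I(W_1;W_2)$. Both subintervals have lengths between $k$ and $h-k$. Induction and Lemma 1 therefore give

$$\delta_{J'}(s,u)\le G(t-s)+G(u-t-1)+\Delta+O(\sqrt\mu)\le G(h)+O(\sqrt\mu).$$

*Case 4: All pieces are common.* In each place there are at most $K/\tau$ common pieces. So the pieces used by $J'$, with the multiplicities of the heads and tails in $J'$, form a plan.

Every admissible distribution for this plan yields an imitation that spells the same string. The listed triples are transitions of the machine. Replace the head by the first $k$ steps on $[s,u]$ of a path chosen uniformly among those of $J'$ with that head, and treat the tail likewise. Because the head and tail have the prescribed distributions, so do the first and last states.

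The chain of a uniform $j\in J'$ is itself admissible. By (4) and Property 2,

$$H(\sigma)\ \ge\ \frac1{|J'|}\sum_{j\in J'}\log\frac1{\sigma(w_j[s,u])}\ \ge\ \Bigl(1-\frac{K}{\sqrt\tau\,|J'|}\Bigr)(h-\sqrt\mu)\ \ge\ h-O(\sqrt\mu).$$

Thus $\delta_{J'}(s,u)=O(\sqrt\mu)$. Since $G(h)\ge0$, the induction is complete. ∎

By a *random sample* we mean the set of values of $m$ independent uniform strings of length $\ell$.

*Theorem 3:* Fix $0<\beta<1$ and $\lambda\ge1$. Let $m\to\infty$ and $\ell=(\lambda+o(1))\log m$.

*Property 1:* Every set of at most $m$ strings of length $\ell$ is accepted by a machine $A$, constructible in polynomial time, with at most $m^\beta$ states and

$$a_\ell(A)\le m^{e(\beta,\lambda)+o(1)}.$$

*Property 2:* With probability tending to 1, every machine $A$ with at most $m^\beta$ states that accepts a random sample has

$$a_\ell(A)\ge m^{e(\beta,\lambda)-o(1)}.$$

*Proof:* For $\beta\le1/2$, Property 1 is met by the one-state machine that accepts everything. For $\beta>1/2$, put $N=m\ell$ and take the largest $k$ with $1+k^4p^{k+1}\le m^\beta$. Then $k=(\beta-o(1))\log m$, and $k\le\ell\le k^2$ for large $m$. Property 1 follows from Theorem 1, (2), and the continuity of $e$.

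For Property 2, apply Lemmas 2 and 3 with $K=m$, $L=\ell$, and $k=\lceil\max\{\beta,1/2\}\log m\rceil$. Choose an accepting path for each sample string. The resulting random path starts in the initial state and ends in an accepting state. A random string of entropy $H$ has at least $p^H$ possible values, and here all of them are accepted. ∎

The next theorem covers all longer strings, down to a sample consisting of one string. Put

$$R(\beta)=\min\Bigl\{1,\frac{1-\beta}{\beta}\Bigr\}.$$

*Theorem 4:* Fix $0<\beta<1$ and $\varepsilon>0$.

*Property 1:* For large $N$, every set of nonempty strings of total length at most $N$ is accepted by a machine $A$, constructible in polynomial time, with at most $N^\beta$ states and

$$a_t(A)\le N\,p^{(R(\beta)+\varepsilon)t}\qquad\text{for all }t.$$

*Property 2:* Let $N=m\ell\to\infty$, with $m\ge1$ and $\ell/\log N\to\infty$. With probability tending to 1, every machine $A$ with at most $N^\beta$ states that accepts a random sample has

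$$a_t(A)\ge p^{(R(\beta)-\varepsilon)\ell}$$

for some $t$ with $|t-\ell|\le\ell/\log N$. If $\ell=m^{o(1)}$, this holds with $t=\ell$.

*Proof:* For Property 1 we may assume $\beta>1/2$. Take the largest $k$ with $1+k^4p^{k+1}\le N^\beta$. Then $B\le N$ and $\log\theta\to(1-\beta)/\beta$, so Theorem 1 and (1) apply.

For Property 2, fix $\lambda\ge\max\{2,4/\varepsilon\}$ and put

$$L=\lceil\lambda\log N\rceil,\qquad T=\Bigl\lceil\frac{\ell}{L\log N}\Bigr\rceil,\qquad \nu=\lfloor\ell/L\rfloor-T+1.$$

If $\ell=m^{o(1)}$, take $T=1$ instead. In both cases

$$K=mT=N^{1-o(1)},\qquad (T-1)L\le\ell/\log N,\qquad \nu L=(1-o(1))\ell.$$

Put $k=\lceil\max\{\beta,1/2\}\log N\rceil$ and $\mu=\log K$. For large $N$ we have $\mu/2\le k\le\mu$ and $k\le L\le(\lambda+1)\mu$.

Let the sample strings be $x_1,\dots,x_m$. For $0\le g<\nu$, define *window* $g$ to be the family

$$x_i[(g+b)L,\,(g+b+1)L],\qquad 1\le i\le m,\quad 0\le b<T.$$

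Each window consists of $K$ independent uniform strings. There are at most $N$ windows and $NK^{-2}\to0$. So with probability tending to 1, the conclusion of Lemma 2 holds for all of them.

Now take any machine as in the statement, and fix an accepting path for each $x_i$. Lemma 3 gives a random path for every window. The last-state distribution for window $g$ equals the first-state distribution for window $g+1$. We may therefore join these paths, choosing each conditionally on its first state $Z_g$ and otherwise independently.

Let the joined path spell $V=V_0\cdots V_{\nu-1}$. By the Markov property, Lemma 3, and (3),

$$\begin{aligned}
H(V)&\ge\sum_g H(V_g\mid Z_g)\ \ge\ \sum_g\bigl(H(V_g)-k\bigr)\\
&\ge\nu\bigl((L/k-2)(\mu-k)-O(\sqrt\mu)\bigr)\\
&\ge\bigl(R(\beta)-2/\lambda-o(1)\bigr)\ell .
\end{aligned}$$

Every possible value of $V$ is spelled by a path that starts where some sample path is after $bL$ letters and ends where some sample path is after $(\nu+b')L$ letters, with $0\le b,b'<T$. Attach the corresponding sample prefix and suffix. This produces an accepted string of length $\ell+(b-b')L$.

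One pair $(b,b')$ serves at least $p^{H(V)}/T^2$ values of $V$. For that pair, different values give different accepted strings of the same length. Since $\log T=o(\ell)$ and $2/\lambda\le\varepsilon/2$, the bound follows. If $T=1$, that length is $\ell$. ∎

## IV. Applications

Theorem 4 can be read as the cost of a prescribed precision. For fixed $0<\rho<1$ and $\ell/\log N\to\infty$, the worst-case number of states needed to accept only $p^{(\rho+o(1))\ell}$ strings of length $(1+o(1))\ell$ is

$$N^{1/(1+\rho)+o(1)}.$$

In particular, *every* string of length $\ell$ has a machine with $\ell^{1/(1+\rho)+o(1)}$ states that accepts it and at most $p^{\rho\ell}$ strings of its length. In the setting of [6], therefore, every fixed positive rate is reached with a number of states that is a power of $\ell$ smaller than 1.

Theorem 3 gives the corresponding information for short strings. With $\lambda=3$ there are $m^{3+o(1)}$ strings of length $\ell$ in all, and the optimal exponents include the following.

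| Exponent $\beta$ of the number of states | $\le1/2$ | $3/5$ | $3/4$ | $9/10$ |
|---|---|---|---|---|
| Exponent of the number of accepted strings | $3$ | $11/5$ | $3/2$ | $6/5$ |

For $\lambda>1$ and $\beta<1$, formula (3) equals 1 exactly when $\beta\ge\lambda/2$. Thus accepting only $m^{1+o(1)}$ strings of length $\ell$ requires $m^{\min\{1,\lambda/2\}-o(1)}$ states in the worst case.

We next compare the optimum with two earlier approaches. In the machine $M_P^{(k)}$ of [1], two strings belong to the same state if the same continuations of length at most $k$ complete them to members of $P$. On letter $a$ there is a transition from the class of $x$ to the class of $xa$. The classes of members of $P$ are accepting.

*Theorem 5:* Let $P$ be a random sample and $N=m\ell\to\infty$. Each of the following holds with probability tending to 1.

*Property 1:* For fixed $\beta<1$ and $\varepsilon>0$, every deterministic machine $A$ with at most $N^\beta$ states that accepts $P$ has $a_\ell(A)\ge p^{(1-\varepsilon)\ell}$.

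*Property 2:* If $m\to\infty$ and $\ell\ge4\log m$, then for every $k$ the machine $M_P^{(k)}$ either accepts all of $X^\ell$ or has at least $m/(p\log^2m)$ states.

*Proof:* There are $p^{O(N^\beta\log N)}=p^{o(N)}$ deterministic machines of the stated size. One with $a_\ell<p^{(1-\varepsilon)\ell}$ accepts the sample with probability at most $p^{-\varepsilon N}$. A union bound gives Property 1.

For Property 2, put $j=\lfloor\log m-2\log\log m\rfloor$. With probability tending to 1, every string of length $j$ is a suffix of a sample string, and the $m$ prefixes of length $\ell-j$ are distinct.

If $k<j$, all strings of length at most $\ell-j$ belong to the initial state. The machine can read any $\ell-j$ letters there and then follow the suffix of a sample string. So it accepts all of $X^\ell$.

If $k\ge j$, each sample prefix of length $\ell-j$ has exactly one completion, and all $p^j$ completions occur. These prefixes determine at least $p^j\ge m/(p\log^2m)$ states. ∎

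The construction also applies to input–output pairs over a fixed output set $Y$, as in [1]. Build one machine for the strings with each output, attach that output to its accepting states, and identify the initial states. The correct output is then among those returned for every sample string. The number of states and the number of input–output pairs produced grow by at most a factor $|Y|$, which does not affect the exponents. The lower bounds already hold for a single output.

## V. Discussion and Summary

The worst-case tradeoff between the number of states and the number of accepted strings is given by $e(\beta,\lambda)$ for strings of logarithmic length and by $R(\beta)$ for longer strings. One construction attains both. It links each remembered block to the blocks that follow it in the sample. The lower bounds apply to all nondeterministic machines, including those with cycles or with many accepting paths for one string.

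Three limits of the results should be noted. First, they determine exponents, and a sample with special structure may admit a much better machine. Second, the saving is in states: $A_P^{(k)}$ may have $N^{1-o(1)}$ transitions. Third, when $\ell$ is not $m^{o(1)}$, our lower bound concerns a length within $\ell/\log N$ of $\ell$. We have not proved it for length exactly $\ell$ in that range.

## References

[1] A. W. Biermann and J. A. Feldman, "On the synthesis of finite-state machines from samples of their behavior," *IEEE Trans. Comput.*, vol. C-21, pp. 592–597, 1972.

[2] P. Chalermsook, B. Laekhanukit, and D. Nanongkai, "Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs," arXiv:1408.0828, 2014.

[3] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, pp. 146–158, 1975.

[4] P. Gawrychowski, A. Jeż, and A. Maletti, "On minimising automata with errors," arXiv:1102.5682, 2011.

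[5] H. Gruber and M. Holzer, "On the average state and transition complexity of finite languages," *Theoret. Comput. Sci.*, vol. 387, pp. 155–166, 2007.

[6] B. Kjos-Hanssen, "Kolmogorov structure functions for automatic complexity," *Theoret. Comput. Sci.*, vol. 607, pp. 435–445, 2015.

[7] B. Kjos-Hanssen, C. J. Felix, S. Y. Kim, E. Lamb, and D. Takahashi, "VC-dimensions of nondeterministic finite automata for words of equal length," arXiv:2001.02309, 2020.

[8] O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan, "Dense subsets of pseudorandom sets," in *Proc. 49th IEEE Symp. Foundations of Computer Science*, 2008.

[9] J. Shallit and Y. Breitbart, "Automaticity I: Properties of a measure of descriptional complexity," *J. Comput. Syst. Sci.*, vol. 53, pp. 10–25, 1996.

[10] B. P. Tunstall, "Synthesis of noiseless compression codes," Ph.D. dissertation, Georgia Inst. Technol., Atlanta, 1967.

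[11] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inform. Theory*, vol. 44, pp. 1440–1452, 1998.
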